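# Blind Beamforming by Nulling: A Doubly Exponential Law for Configuring a Binary RIS from Noisy Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind beamforming configures a reconfigurable intelligent surface (RIS) from received signal strength (RSS) alone. This paper determines how many readings are needed when RSS is perturbed and quantized on a decibel scale. For an $N$-element binary RIS under Rayleigh or cascaded Rayleigh fading, reaching a fraction $1-\varepsilon$ of the optimal signal-to-noise ratio (SNR) takes
$$\Theta\big(N\log\log(1/\varepsilon)+\nu/\varepsilon\big)$$
readings. Here $\nu$ is the thermal noise power relative to one element, and $\varepsilon$ may be as small as a fixed negative power of $N$. The optimality gap therefore decays doubly exponentially in the number of readings per element, until thermal noise dominates. The upper bound is attained by Nulling And Pruning (NAP), an algorithm that finds the peak by probing ever deeper nulls. The lower bound holds for every adaptive algorithm. We also show that sensing the quadratic model of the SNR requires $\Omega(N\log(1/\varepsilon))$ readings, and that beamforming from probes fixed in advance requires $\Omega(N/(\varepsilon\log^3(1/\varepsilon)))$.

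## I. Introduction

A RIS strengthens a wireless link by aligning many weak reflections. The individual reflections are hard to estimate, and commodity receivers often report only RSS. Blind beamforming therefore chooses the configuration by trying patterns and reading the resulting power [1]–[4].

Dinh-Van, Tran and Higgins [1] proposed BORN, which probes a binary RIS at random, senses a quadratic model of the SNR, and maximizes that model. Their guarantee concerns exact readings. They also simulate a more realistic meter, which adds Gaussian noise in decibels and then quantizes in steps of up to 12 dB, and they observe a wider gap to the optimum.

The error of such a meter is proportional to the power being measured. Weak signals are thus read more accurately, in absolute terms, than strong ones, and the surface itself controls how strong the signal is. This raises two questions. *(1) How quickly can the gap be closed with such a meter? (2) Does closing it require sensing the model to comparable accuracy?* We show that the optimal rate is doubly exponential, and that the answer to the second question is no.

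### A. Contributions

- We propose NAP, a polynomial-time algorithm that needs $O(N\log\log(1/\varepsilon)+\nu/\varepsilon)$ readings for any fixed positive decibel noise level and any fixed quantization step. It needs no background channel, no measurement with the RIS absent, and no assumption on its iterates.
- We prove a matching lower bound for all adaptive algorithms, even with unquantized readings. The proof translates the channel along directions computed from the readings themselves.
- We separate beamforming from sensing. At low thermal noise, learning the quadratic model takes $\Theta(N\log(1/\varepsilon))$ readings, exponentially more per element than beamforming.
- We show that any fixed probing design, including the random design of [1], pays a factor nearly linear in $1/\varepsilon$.

### B. Related Works

RFocus [2] and the conditional sample mean method [3] correlate RSS with random configurations. The analysis in [3] uses order $N^2\log^3N$ samples and gives no near-optimality guarantee for a binary RIS. The grouped method [4] lets part of the surface act as a reference path, an idea that NAP also uses. BORN [1] processes a logarithmic number of batches of order $N\log N$ exact readings, under an incoherence assumption on its iterates. More recently, [5] gave an adaptive gradient-bandit method with a stationarity guarantee, and [6] reduced the overhead empirically with a far-field model. Nulls have been learned from power feedback in order to suppress interference [7], [8]. To our knowledge, no earlier work determines the sample complexity under decibel noise.

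The closest algorithmic precedent is due to Baraniuk et al. [9]. They recenter one-bit thresholds at the current estimate and obtain exponential error decay, which is optimal for estimation. NAP implements such recentering with the surface itself, and combines it with successive elimination [10] to pass the exponential rate. Its calibration uses trilateration from anchors, as in [11], and a classical identity from factor analysis [12].

A tight $n\log\log n$ law is known for noisy broadcast [13], [14], where each transmitter holds one input bit. That lower bound does not apply here, since a probe depends on all of the continuous unknowns. Our translation step is in the spirit of Mermin–Wagner arguments [15]. The term $\nu/\varepsilon$ reflects the familiar limits of adaptivity under additive noise [16].

*Organization.* Section II gives the model and Section III outlines NAP. Sections IV and V describe its two stages. Section VI states the guarantees, and Section VII concludes. The longer proofs are in the Appendix.

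*Notations.* We identify $\mathbb C$ with the plane and write $\langle a,b\rangle=\mathrm{Re}(\bar ab)$ and $u_-=\max(-u,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. $\Phi$ is the standard normal distribution function and $D(\cdot\|\cdot)$ is relative entropy. Positive constants $c,C$, including those hidden in asymptotic notation, depend only on the meter parameters $\sigma,\Delta$.

## II. System Model and Problem Formulation

### A. Signal Model

A configuration $x\in\{\pm1\}^N$ produces the channel and the power gain
$$z(x)=h_0+\sum_{n=1}^Nh_nx_n,\qquad s(x)=|z(x)|^2 .$$
The background channel $h_0$ is fixed and unknown, and may be zero. The reflected channels $h=(h_1,\dots,h_N)$ are $h_n=\tau_ng_n$, with $g_n$ i.i.d. $\mathcal{CN}(0,1)$. We treat two cases together:

- *Rayleigh:* $\tau_n=1$.
- *Cascaded Rayleigh*, as simulated in [1]: the $\tau_n$ are the moduli of further independent $\mathcal{CN}(0,1)$ variables.

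In both cases the law of $h_n$ is invariant under rotations and reflections, $\mathbb E|h_n|^2=1$, and $|h_n|$ is sub-exponential. Moreover, $\mathrm{Re}\,h_n$ has a bounded density, which is Gaussian or Laplace.

Probing $x_t$ returns the reading $R_t$, where
$$Y_t=|z(x_t)+w_t|^2e^{\sigma\xi_t},\qquad R_t=\Delta\lfloor \Delta^{-1}\ln Y_t\rfloor. \tag{1}$$
The thermal noises $w_t\sim\mathcal{CN}(0,\nu)$ and the meter noises $\xi_t\sim\mathcal N(0,1)$ are independent of each other and of the channel. The parameters $\sigma,\Delta>0$ and $\nu\ge0$ are known. Multiplying $\sigma$ and $\Delta$ by $10/\ln10$ converts them to decibels. The case $\nu=0$ is the meter simulated in [1].

### B. Problem Formulation

An algorithm makes $m$ probes, each depending on earlier readings and on private randomness. Let $s_\star=\max_xs(x)$, and let $M_\star=\mathrm{Re}(hh^*)$ be the quadratic coefficient matrix of $s$. We consider two tasks:
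$$\begin{aligned}
&\text{(P1) Beamforming:}&&\text{output }\hat x\text{ with } s(\hat x)\ge(1-\varepsilon)s_\star,\\
&\text{(P2) Sensing:}&&\text{output a real }\widehat M\text{ with }\|\widehat M-M_\star\|^2\le\varepsilon\|M_\star\|^2 .
\end{aligned}$$
The *sample complexity* of a task is the least $m$ for which some algorithm succeeds with probability at least $2/3$, for every $h_0$ allowed by Assumption 1 below.

## III. The Proposed Blind Beamforming Algorithm

NAP reserves a vanishing fraction of the surface to cancel the signal predicted from its current estimates. What reaches the receiver is the prediction error plus a small reference signal. As the estimates improve, this power falls, and the meter error falls with it. In the absence of thermal noise, each halving of the error then costs only $O(N)$ readings.

The second ingredient is that beamforming needs only the signs of $\mathrm{Re}\,h_n$. Once the error is a negative power of $\log(1/\varepsilon)$, most signs can be fixed with error probability far below $\varepsilon$. This takes $O(\log\log(1/\varepsilon))$ halvings. After that, the set of undecided elements shrinks geometrically.

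> **NAP protocol**
>
> *Stage 1: Calibration.* Measure the reserved elements, using $o(N)$ readings.
>
> *Stage 2: Nulling and pruning.* Run Algorithm 1 on the other elements.

## IV. Stage 1: Calibration

Put
$$\theta=N^{1/50},\qquad K=\lceil\theta^5\rceil,\qquad L=\lfloor N\theta^{-7}\rfloor,\qquad \beta=\theta^{-2}\sqrt N .$$
Reserve $K+5$ disjoint groups of $L$ elements. The elements of a group always share one sign, and $d_k$ denotes the sum of the channels in group $k$. Groups $1,\dots,5$ are the *anchors*, and the others form the *canceller*. Let $S_0$ be the set of unreserved elements, and let $x^{(k)}$ be $x$ with group $k$ flipped.

### A. Measuring Power

The mean of $e^{R_t}$ is a known increasing function $F$ of $s(x_t)$. To estimate $s(x)$, probe $x$ exactly $\lceil\theta^{42}\rceil$ times and apply $F^{-1}$ to the average of $e^{R_t}$. Return zero if this average is below $F(0)$. The formulas below are evaluated with these estimates.

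### B. Locating a Configuration

Applying one orthogonal map of the plane to all channels and thermal noises leaves the readings unchanged. We may therefore use coordinates in which $d_1>0$ and $\mathrm{Im}\,d_2>0$. The map depends only on the anchors, so it preserves the law of the other reflected channels and of the noise.

Let $\Gamma_{ik}=\langle d_i,d_k\rangle$. For distinct anchors,
$$8\Gamma_{ik}=s(\mathbf 1)-s(\mathbf 1^{(i)})-s(\mathbf 1^{(k)})+s(\mathbf 1^{(i)(k)}). \tag{2}$$
Since $\Gamma$ has rank two, its diagonal follows from off-diagonal blocks:
$$\Gamma_{11}=\Gamma_{1,\{4,5\}}\,\Gamma_{\{2,3\},\{4,5\}}^{-1}\,\Gamma_{\{2,3\},1}. \tag{3}$$
Exchanging the indices 1 and 2 gives $\Gamma_{22}$, and these quantities determine $d_1$ and $d_2$. For any $x$ with anchors at $+1$, we *locate* $z(x)$ by solving
$$4\langle z(x),d_k\rangle=s(x)-s(x^{(k)})+4\Gamma_{kk},\qquad k=1,2. \tag{4}$$

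### C. Steering the Canceller

Estimate each canceller sum through $d_k=(z(\mathbf 1)-z(\mathbf 1^{(k)}))/2$, and call the result $\hat d_k$. To *steer* the canceller to $\zeta\in\mathbb C$, find a vertex of the polytope
$$\Big\{t\in[-1,1]^K:\ \sum_kt_k\hat d_k=\zeta\Big\}$$
and round it to signs. A vertex has at most two coordinates other than $\pm1$. If the polytope is empty, use arbitrary signs.

## V. Stage 2: Nulling and Pruning

Fix a large constant $A$ and then a small constant $c_0$. Define
$$\delta_j=2^{-j},\qquad \ell=\ln^2(1/\varepsilon),\qquad k_j=N\min\{1,\ell^4\delta_j\},\qquad \kappa=\sigma^{-1}\sqrt{2/\pi}.$$
Let $\rho_j^2$ be the smallest member of $e^{\Delta\mathbb Z}$ that is at least $A(k_j\delta_j^2+\nu)$, and let $m_j=\lceil\rho_j^2/\delta_j^2\rceil$. Let $J$ be the least integer with $\delta_J^2\le c_0\varepsilon$.

> **Algorithm 1.** Start with $\hat h=0$. For $j=0,\dots,J-1$:
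>
> 1. Draw $x'$ with uniform signs on $S_0$ and $+1$ elsewhere. Obtain $x''$ by flipping $S_j$ and the canceller. Locate both, and let $\hat b$ be the average of the two estimates. For the rest of the round, the anchors and $S_0\setminus S_j$ keep their signs from $x'$.
> 2. For each $\omega\in\{1,\mathrm i\}$, make $m_j$ probes. In each one, draw fresh uniform signs on $S_j$ and steer the canceller to $\rho_j\omega-\hat b-\sum_{n\in S_j}\hat h_nx_n$. Let $q_{n,\omega}$ be the average of $x_n\mathbb 1[R\ge\ln\rho_j^2]$ over these probes.
> 3. For $n\in S_j$, add $(\rho_j/\kappa)(q_{n,1}+\mathrm i\,q_{n,\mathrm i})$ to $\hat h_n$.
> 4. Set $S_{j+1}=\{n\in S_j:|\mathrm{Re}\,\hat h_n|\le2\ell\delta_{j+1}\}$.
>
> Output $\hat x_n=\mathrm{sgn}(\mathrm{Re}\,\hat h_n)$, with $\mathrm{sgn}(0)=1$.

**Remark 1 (Cost of NAP).** There are $O(\theta^5)$ power estimates, which take $O(\theta^{47})=o(N)$ readings in total. Step 2 uses one bit of each reading, and its total cost is
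$$2\sum_{j<J}m_j\le C\sum_{j<J}(k_j+4^j\nu)\le C\big(N\ln\ln(1/\varepsilon)+\nu/\varepsilon\big). \tag{5}$$
Each of these probes requires $O(N)$ arithmetic operations and a linear program in $K$ variables.

## VI. Theoretical Analysis

### A. Assumption

**Assumption 1 (Operating range).** For a sufficiently small constant $\varepsilon_0=\varepsilon_0(\sigma,\Delta)$,
$$\theta^{-1}\le\varepsilon\le\varepsilon_0,\qquad |h_0|^2\le\theta N,\qquad \nu\le\theta N .$$

The range covers every fixed small $\varepsilon$ as $N\to\infty$. A random configuration reflects power about $N$, so the background and the noise may each be absent or somewhat stronger than that reflection. The assumption is in force from now on. The symbol $o(1)$ denotes a quantity that vanishes as $\varepsilon\to0$, uniformly over this range.

### B. The Analysis of Sample Complexity

**Theorem 1 (Sample complexity of beamforming).** *The sample complexity of* (P1) *is*
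$$\Theta\big(N\ln\ln(1/\varepsilon)+\nu/\varepsilon\big),$$
*and NAP attains it. The lower bound holds for each fixed $h_0$, even if the algorithm is given $h_0$, $\tau$ and the unquantized values $Y_t$.*

*Proof.* See Appendices C and E.

**Theorem 2 (Sample complexity of sensing).** *Solving* (P2) *requires $\Omega(N\ln(1/\varepsilon))$ readings. If $\nu\le\varepsilon N$, then $O(N\ln(1/\varepsilon))$ readings suffice.*

*Proof.* See Appendix F.

**Theorem 3 (Fixed probes).** *If all probes are chosen before any reading is seen, solving* (P1) *requires $\Omega\big(N/(\varepsilon\ln^3(1/\varepsilon))\big)$ readings.*

*Proof.* See Appendix G.

**Remark 2 (On sensing before optimizing).** The analysis in [1] bounds the optimality gap by the error of the sensed model. By Theorem 2, with the meter (1), making that error a power of $\varepsilon$ costs $\Omega(\ln(1/\varepsilon))$ readings per element, however the probes are chosen. For $\nu\le\varepsilon N$, beamforming itself costs only $\Theta(\ln\ln(1/\varepsilon))$.

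**Remark 3 (On vanishing gaps).** At $\varepsilon=N^{-1/50}$ and $\nu\le\varepsilon N$, beamforming takes $\Theta(N\ln\ln N)$ readings and sensing takes $\Theta(N\ln N)$. Fixed probes need at least $N^{1.02-o(1)}$.

### C. Supporting Analysis

Write $e_n=h_n-\hat h_n$. Call round $j$ *calibrated* if every configuration that step 2 can produce with $|\sum_{S_j}\hat h_nx_n|\le\theta\sqrt N$ satisfies
$$\Big|z(x)-\rho_j\omega-\sum_{n\in S_j}e_nx_n\Big|\le C\beta. \tag{6}$$

**Lemma 1 (Calibration).** *With probability at least $0.98$, all rounds are calibrated.*

*Proof.* See Appendix A.

**Lemma 2 (Decreasing error).** *Condition on the channel and on the history before step 2 of round $j$. Let $U_n$ be the increment in step 3 minus its conditional mean.*

*(a) We have $\mathbb P(|U_n|>t\delta_j)\le4e^{-ct^2}$. Also, $\|U\|\le C\delta_j\sqrt N$ except with probability $C(1/m_j+1/N)$.*

*(b) There is a constant $c_1>0$ with the following property. If the round is calibrated, $\|h\|^2\le2N$ and $\|e_{S_j}\|^2+\nu\le c_1\rho_j^2$, then the new errors satisfy*
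$$|e_n^+|\le|e_n|/4+|U_n|+B_n\quad(n\in S_j),\qquad\text{with }\|B\|\le C\beta .$$

*These constants do not depend on $A$ or $c_0$.*

*Proof.* See Appendix B.

The lower bounds use two further facts. First, a good configuration has few misaligned elements.

**Lemma 3 (Misalignment).** *With probability $1-o(1)$ we have $|h_0|+\sum_n|h_n|\le2N$. On this event, every solution $\hat x$ of* (P1) *satisfies*
$$\sum_n\big(\hat x_n\langle\hat\omega,h_n\rangle\big)_-\le\varepsilon N,\qquad\text{where }\hat\omega=z(\hat x)/|z(\hat x)|. \tag{7}$$

*Proof.* The first claim is the law of large numbers. Flipping all misaligned elements raises $\langle\hat\omega,z\rangle$ by twice the sum in (7). This rise is at most $\sqrt{s_\star}-|z(\hat x)|\le\varepsilon\sqrt{s_\star}\le2\varepsilon N$. ∎

Second, no algorithm can create deep nulls too quickly. Call an algorithm *assisted* if it is given $h_0$, $\tau$ and all $w_t$ in advance, and observes $Y_t$. Define
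$$v_t=(\tau_nx_{t,n})_{n\le N},\qquad H=I+\sum_{t=1}^m\frac{v_tv_t^\top}{Y_t}. \tag{8}$$

**Lemma 4 (Total depth of the nulls).** *Every assisted algorithm satisfies $\mathbb E\ln\det H\le Cm$.*

*Proof.* See Appendix D.

The matrix $H$ plays the role of a precision matrix. Appendix E uses Lemma 4 to misalign a typical element at a relative-entropy cost of $e^{O(m/N)}$. Lemma 3 forces that cost to be $\Omega(\ln(1/\varepsilon))$, which gives the double logarithm.

## VII. Conclusion

We determined the sample complexity of binary blind beamforming with a meter that is noisy and quantized in decibels. The optimal gap decays doubly exponentially until it meets the thermal floor, and probing near nulls attains this rate. Neither fixed probes nor accurate sensing of the whole model can match it.

The results are asymptotic. The constants and the exponent $1/50$ have not been optimized, and NAP has not been tested on hardware. Open directions include smaller gaps, unknown meter parameters, and the exact order in Theorem 3.

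## Appendix

Standard concentration, symmetrization and entropy inequalities can be found in [17]. We use two consequences repeatedly. For probability laws $\mathbb P_1,\mathbb P_2$ and an event $\mathcal E$, data processing gives
$$D(\mathbb P_1\|\mathbb P_2)\ge\mathbb P_1(\mathcal E)\ln\frac1{\mathbb P_2(\mathcal E)}-\ln2. \tag{9}$$
For i.i.d. rotation-invariant $X_1,\dots,X_k\in\mathbb C$ with $\mathbb E|X_1|^2=1$, symmetrization and contraction give
$$\mathbb E\sup_{|\omega|=1}\Big|\sum_{i\le k}|\langle\omega,X_i\rangle|-k\,\mathbb E|\mathrm{Re}\,X_1|\Big|\le4\sqrt k. \tag{10}$$
Note also that $\rho_j^2\le\theta^{3/2}N$ when $\varepsilon_0$ is small. Symbols introduced inside a proof are local to it unless stated otherwise.

### A. Proof of Lemma 1

*Power estimates.* Given $|z+w|^2=p$, the mean of $e^R$ is
$$\phi(p)=(1-e^{-\Delta})\sum_{k\in\mathbb Z}e^{k\Delta}\,\Phi\Big(\frac{\ln p-k\Delta}{\sigma}\Big).$$
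Differentiating and keeping only the term $k=\lfloor\Delta^{-1}\ln p\rfloor$ gives $\phi'\ge c$. The variable $|z+w|^2$ has mean $s+\nu$ and is stochastically increasing in $s=|z|^2$. Hence $F(s)-cs$ is nondecreasing, so $F^{-1}$ is Lipschitz. Also $\mathbb Ee^{2R}\le C(s+\nu)^2$.

If $|z|\le C\theta\sqrt N$, Chebyshev's inequality now shows that a power estimate errs by more than $\eta=\theta^{-16}N$ with probability at most $C\theta^{-6}$.

Since $\mathbb E|d_k|^4\le CL^2$, all $|d_k|$ are at most $\beta$ except with probability $CKL^2/\beta^4=o(1)$. The values $z(\mathbf 1)$, $z(x')$ and $z(x'')$ have second moments at most $C\theta N$. Except with probability $CJ/\theta=o(1)$, they therefore have modulus at most $\theta\sqrt N$ in every round. Every measured configuration differs from one of these in at most two groups. A union bound shows that, with probability $1-o(1)$, all power estimates are within $\eta$ of the truth.

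*Locations.* The normalized anchor sums $d_k/\sqrt L$ converge in law to independent complex Gaussians. With probability at least $0.99$, all real $2\times2$ matrices $[d_i,d_k]/\sqrt L$ with $i<k\le5$, and their inverses, thus have norm at most $C$.

On this event, and since $\eta/L=o(1)$, equations (2) and (3) give $\Gamma_{11},\Gamma_{12},\Gamma_{22}$ to within $C\eta$. They give $d_1,d_2$ to within $C\eta/\sqrt L$. The solution of (4) then has error at most
$$C\eta\,\theta\sqrt N/L\le C\theta^{-8}\sqrt N\le\beta/K .$$
In particular, $\sum_k|\hat d_k-d_k|\le\beta$ over the canceller. Also, $\hat b$ is within $\beta$ of the combined contribution of the background, the anchors and $S_0\setminus S_j$.

*Steering.* By (10), with probability $1-o(1)$ the canceller satisfies $\sum_k|\langle\omega,d_k\rangle|\ge cK\sqrt L\ge c\theta^{3/2}\sqrt N$ for all unit $\omega$. Comparing support functions, the set $\{\sum_kt_k\hat d_k:|t_k|\le1\}$ contains the disc of radius $4\theta\sqrt N$ about zero. This disc contains every target in the definition of a calibrated round. Rounding two coordinates adds an error of at most $C\beta$, which proves (6). ∎

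### B. Proof of Lemma 2

(a) Since $\rho_j/\sqrt{m_j}\le\delta_j$, the coordinate bound is Hoeffding's inequality. For the norm, fix $\omega$ and let $X_t$ be the centered version of the vector $(x_{t,n}\mathbb 1[R_t\ge\ln\rho_j^2])_{n\in S_j}$. These vectors are i.i.d., with $\|X_t\|^2\le4N$ and covariance at most $I$.

In the expansion
$$\Big\|\sum_tX_t\Big\|^2=\sum_t\|X_t\|^2+2\sum_{t<t'}X_t^\top X_{t'},$$
distinct terms are uncorrelated. The mean is at most $m_jN$, and the variance is at most $16m_jN^2+2m_j^2N$. By Chebyshev's inequality, the sum exceeds $2m_jN$ with probability at most $16/m_j+2/N$.

(b) Write $\rho=\rho_j$ and $f(u)=\Phi(\sigma^{-1}\ln|u|^2)$, with $f(0)=0$. This function has bounded first and second derivatives on the plane, and $\nabla f(\omega)=\kappa\omega$ for $|\omega|=1$. Since $\ln\rho^2$ is a quantizer threshold, the recorded bit has mean $f((z+w)/\rho)$ given $z$ and $w$.

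Let $\tilde p(x)$ be the mean of the bit given the signs on $S_j$, and put
$$p(x)=\mathbb E_wf\Big(\omega+\rho^{-1}\Big(\sum_{n\in S_j}e_nx_n+w\Big)\Big).$$
By (6), $|\tilde p-p|\le C\beta/\rho$ unless $|\sum_{S_j}\hat h_nx_n|>\theta\sqrt N$. Since $\|\hat h_{S_j}\|^2\le C\theta^{3/2}N$, this exception has probability at most $4e^{-c\sqrt\theta}$. Thus $\rho^2\,\mathbb E(\tilde p-p)^2\le C\beta^2$. The signs $x_n$ are orthonormal, so Bessel's inequality gives
$$\sum_n\big(\rho\,\mathbb E[x_n(\tilde p-p)]\big)^2\le C\beta^2 .$$
These terms, for the two values of $\omega$, account for $B$.

Next let $Z=\rho^{-1}(\sum_{k\in S_j\setminus\{n\}}e_kx_k+w)$. Averaging over $x_n$,
$$\mathbb E[x_np]=\tfrac12\,\mathbb E\big[f(\omega+Z+e_n/\rho)-f(\omega+Z-e_n/\rho)\big].$$
Both $\mathbb E|Z|$ and $|e_n|/\rho$ are at most $\sqrt{c_1}$. The bound on second derivatives therefore yields
$$\big|(\rho/\kappa)\,\mathbb E[x_np]-\langle\omega,e_n\rangle\big|\le C\sqrt{c_1}\,|e_n|\le|e_n|/8$$
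for small $c_1$. Combining $\omega=1$ and $\omega=\mathrm i$ proves the claim. ∎

### C. Proof of Theorem 1: Upper Bound

Let $a_n=\mathrm{Re}\,h_n$, and let $e^{(j)}$ be the error after $j$ rounds. Write $U^{(i)},B^{(i)}$ for the vectors of Lemma 2 in round $i$, extended by zero outside $S_i$. For $n\in S_0$, define
$$T_n^{(j)}=\sum_{i<j}4^{i+1-j}|U_n^{(i)}|,\qquad V_n^{(j)}=4^{-j}|h_n|+T_n^{(j)} .$$
We have $\sum_{i<j}4^{i+1-j}\delta_i\le4\delta_j$. By Lemma 2(a) and the triangle inequality, $T_n^{(j)}$ has sub-Gaussian norm at most $C\delta_j$, even conditionally on the channel. Consequently $\mathbb P(V_n^{(j)}>t\delta_j)\le Ce^{-ct}$.

**Step 1: a good event.** With probability $1-o(1)$, we have $\|h\|^2\le2N$ and, for all $j\le J$,
$$\|V^{(j)}\|\le C\delta_j\sqrt N,\qquad \sum_n(V_n^{(j)})^2\,\mathbb 1[V_n^{(j)}>\ell\delta_j]\le\varepsilon^4N, \tag{11}$$
$$\#\{n\in S_0:|a_n|\le4\ell\delta_j\}\le\ell^2\delta_jN. \tag{12}$$
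The first bound follows from Lemma 2(a), since $m_j\ge N\delta_J$. The other two follow from Markov's inequality, with total failure probabilities $CJe^{-c\ell}/\varepsilon^4$ and $CJ/\ell$. We work on this event and on the event of Lemma 1.

**Step 2: the nulls keep deepening.** We show by induction that Lemma 2(b) applies in every round. It applies in round 0 when $A$ is large. Suppose that it applied in rounds $0,\dots,j-1$. Then
$$|e_n^{(j)}|\le V_n^{(j)}+W_n^{(j)}\qquad(n\in S_{j-1}), \tag{13}$$
where $W^{(j)}=\sum_{i<j}4^{i+1-j}B^{(i)}$ satisfies $\|W^{(j)}\|^2\le C\beta^2\le C\varepsilon^4N$.

If $|e_n^{(j)}|>2\ell\delta_j$, then (13) gives $|e_n^{(j)}|\le2W_n^{(j)}+2V_n^{(j)}\mathbb 1[V_n^{(j)}>\ell\delta_j]$. Hence
$$\sum_{n\in S_{j-1}}|e_n^{(j)}|^2\,\mathbb 1[|e_n^{(j)}|>2\ell\delta_j]\le C\varepsilon^4N. \tag{14}$$
If instead $n\in S_j$ and $|e_n^{(j)}|\le2\ell\delta_j$, the pruning rule gives $|a_n|\le4\ell\delta_j$. Combining (11)–(14), and using $\varepsilon^4=o(\delta_J^3)$,
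$$\|e^{(j)}_{S_j}\|^2\le\min\{C\delta_j^2N,\ 4\ell^4\delta_j^3N\}+C\varepsilon^4N\le Ck_j\delta_j^2 .$$
The last constant does not depend on $A$. Taking $A$ large closes the induction.

**Step 3: the gap.** Call $n\in S_0$ *wrong* if $\hat x_na_n<0$. The final error of a wrong element is at least $|a_n|+|\mathrm{Re}\,\hat h_n|$. For a wrong element of $S_{j-1}\setminus S_j$, this error exceeds $2\ell\delta_j$. By (14), the sum of $|a_n|$ over all pruned wrong elements is at most $\sum_jC\varepsilon^4N/\delta_j=o(\varepsilon N)$.

A wrong element of $S_J$ has $|a_n|\le3\max\{\delta_J^2|h_n|,\,T_n^{(J)},\,W_n^{(J)}\}$ by (13). Therefore
$$|a_n|\le3\delta_J^2|h_n|+|a_n|\,\mathbb 1\big[|a_n|\le3\max\{T_n^{(J)},\delta_J\}\big]+3(W_n^{(J)})^2/\delta_J .$$
The last terms sum to $o(\varepsilon N)$. The conditional tail of $T_n^{(J)}$ and the bounded density of $a_n$ show that the middle term has mean at most $C\int|a|e^{-ca^2/\delta_J^2}da\le C\delta_J^2$. By Markov's inequality, outside a further event of probability $0.05$,
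$$\sum_{n\text{ wrong}}|a_n|\le C\delta_J^2N+o(\varepsilon N).$$

Finally, three facts hold with probability $1-o(1)$:

- The background and the reserved elements have total modulus $o(\varepsilon N)$.
- By (10), $\sup_{|\omega|=1}\sum_{S_0}|\langle\omega,h_n\rangle|\le\sum_{S_0}|a_n|+o(\varepsilon N)$.
- We have $\sqrt{s_\star}\ge cN$.

It follows that $\sqrt{s_\star}-\mathrm{Re}\,z(\hat x)\le(Cc_0+o(1))\,\varepsilon\sqrt{s_\star}$. For small $c_0$, NAP therefore solves (P1) with probability at least $0.9$. Its cost is given by (5). ∎

### D. Proof of Lemma 4

Condition on the side information and on the algorithm's randomness. Then
$$z_t:=z(x_t)+w_t=b_t+v_t^\top g,$$
where $b_t$ is known and $v_t$ is a function of earlier readings. Let $\gamma$ be the standard complex Gaussian law of $g$, and let $\mathbb P$ be the joint law of $g$ and the readings.

**Step 1: convex cells.** For $k\in\mathbb Z$, divide the frame
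$$\{z:2^k\le\max(|\mathrm{Re}\,z|,|\mathrm{Im}\,z|)<2^{k+1}\}$$
into twelve squares of side $2^k$. Let $Q_t$ be the square containing $z_t$, ignoring null boundaries. The cell
$$\mathcal C_t=\{g':b_i+v_i^\top g'\in Q_i\text{ for all }i\le t\}$$
is convex.

Define a second law $\mathbb P_0$ by running the same algorithm, but replacing $z_t$ in (1) by the center of $Q_t$. This changes the conditional mean of $\ln Y_t$ by at most $\ln8$. The chain rule gives
$$D(\mathbb P\|\mathbb P_0)\le m(\ln 8)^2/(2\sigma^2). \tag{15}$$

**Step 2: the cells are not too small.** Under $\mathbb P_0$, given the readings and squares up to time $t$, the law of $g$ is $\gamma$ conditioned on $\mathcal C_t$. This law is log-concave. We use the degree-one case of the Carbery–Wright inequality [18]: every nonzero real affine function $X$ of a log-concave vector satisfies $\Pr(|X|\le u)\le Cu/(\mathbb EX^2)^{1/2}$, with an absolute constant $C$.

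Let $r^2$ be the larger of the conditional second moments of $\mathrm{Re}\,z_{t+1}$ and $\mathrm{Im}\,z_{t+1}$. This inequality and Chebyshev's show that frame $k$ has conditional probability at most $C\min\{2^k/r,\ r^2/4^k\}$. Summing over frames,
$$\mathbb E_0\Big[\Big(\frac{\gamma(\mathcal C_t)}{\gamma(\mathcal C_{t+1})}\Big)^{1/2}\,\Big|\,\text{past}\Big]=\sum_Q\mathbb P_0(z_{t+1}\in Q\mid\text{past})^{1/2}\le C .$$
Hence
$$\mathbb E_0\,\gamma(\mathcal C_m)^{-1/2}\le C^m. \tag{16}$$
Apply the entropy inequality $\mathbb EX\le D(\mathbb P\|\mathbb P_0)+\ln\mathbb E_0e^X$ to $X=-\frac12\ln\gamma(\mathcal C_m)$. By (15) and (16), $\mathbb E\ln(1/\gamma(\mathcal C_m))\le Cm$.

**Step 3: from cells to $H$.** Work under $\mathbb P$. Every $g'\in\mathcal C_m$ satisfies
$$|v_t^\top(g'-g)|^2\le\mathrm{diam}(Q_t)^2\le2|z_t|^2=2Y_te^{-\sigma\xi_t}.$$
Put $\Xi=2\sum_te^{-\sigma\xi_t}$. Completing the square in the Gaussian integral,
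$$\gamma(\mathcal C_m)\le e^\Xi\int e^{-(g'-g)^*(H-I)(g'-g)}\,d\gamma(g')\le\frac{e^\Xi}{\det H}.$$
Since $\mathbb E\,\Xi\le Cm$, taking logarithms and expectations proves the lemma. ∎

### E. Proof of Theorem 1: Lower Bound

It suffices to prove the two terms separately.

#### 1) The term $N\ln\ln(1/\varepsilon)$

Suppose that an assisted algorithm solves (P1) with $m\le c_2N\ln\ln(1/\varepsilon)$, where $c_2$ is small. Use $z_t$ and $b_t$ as in Appendix D, and let $\mathbb P$ now include the side information and the algorithm's randomness. Adjoin an independent uniform index $\iota\in\{1,\dots,N\}$ and an independent uniform point $\zeta$ on the circle $|\zeta|=8$. Put $\lambda=(\ln(1/\varepsilon))^{-1/4}$.

**Step 1: directions that the readings constrain weakly.** Let $\hat v=(\tau_n\hat x_n)_n$, and define
$$\Sigma=H^{-1},\qquad \Sigma'=\Sigma-\frac{\Sigma\hat v\hat v^\top\Sigma}{\hat v^\top\Sigma\hat v}.$$
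Then $0\preceq\Sigma'\preceq\Sigma\preceq I$, $\Sigma'\hat v=0$ and $\mathrm{tr}(\Sigma-\Sigma')\le1$.

Hadamard's inequality and Lemma 4 give $\mathbb E\ln(1/\Sigma_{\iota\iota})\le Cm/N$. For small $c_2$, Markov's inequality gives $\mathbb P(\Sigma_{\iota\iota}<2\lambda)\le0.01$. Thus
$$\mathbb P(\Sigma'_{\iota\iota}<\lambda)\le0.01+1/(N\lambda)\le0.02. \tag{17}$$

If $\Sigma'_{nn}\ge\lambda$, let $u_n$ be the $n$th column of $\Sigma'$ divided by $\Sigma'_{nn}$. Otherwise let $u_n=0$. In the first case, the $n$th entry of $u_n$ is 1. We have $(\Sigma')^2\preceq\Sigma'$, and (8) implies $v_t^\top\Sigma v_t\le Y_t$. Therefore
$$\hat v^\top u_n=0,\qquad\|u_n\|^2\le\frac1\lambda,\qquad\sum_n(v_t^\top u_n)^2\le\frac{\|\Sigma'v_t\|^2}{\lambda^2}\le\frac{Y_t}{\lambda^2}. \tag{18}$$

**Step 2: translation costs little entropy.** Let $\mathbb P'$ be the law obtained by replacing $g$ with $g'=g+\zeta u_\iota$, while keeping the readings, the side information, the algorithm's randomness, $\iota$ and $\zeta$ unchanged.

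Given the other variables, the joint density under $\mathbb P$ of $g$ and $y_t=\ln Y_t$ is a constant times
$$\exp\Big(-\|g\|^2-\frac1{2\sigma^2}\sum_t\big(y_t-\ln|b_t+v_t^\top g|^2\big)^2\Big).$$
The vectors $v_t$ and $u_n$ are functions of the readings and do not otherwise depend on $g$. The translation therefore preserves Lebesgue measure. With $\Lambda_t=\ln|1+\zeta v_t^\top u_\iota/z_t|^2$, we obtain
$$D(\mathbb P'\|\mathbb P)=64\,\mathbb E\|u_\iota\|^2+\frac1{2\sigma^2}\sum_t\mathbb E\big[\Lambda_t^2-2\sigma\xi_t\Lambda_t\big].$$

For a uniform angle $\varphi$ and $r\ge0$, the variable $\Lambda=\ln|1+re^{\mathrm i\varphi}|^2$ satisfies
$$0\le\mathbb E\Lambda\le r^2,\qquad\mathbb E\Lambda^2\le4r^2 .$$
Indeed, for $r\le1$ its Fourier series gives mean zero and second moment $2\sum_{k\ge1}r^{2k}/k^2$. For $r>1$, use $\Lambda=2\ln r+\ln|1+r^{-1}e^{-\mathrm i\varphi}|^2$.

Average first over $\zeta$ using these bounds, and then over $\iota$ using (18). Since $Y_t/|z_t|^2=e^{\sigma\xi_t}$,
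$$D(\mathbb P'\|\mathbb P)\le\frac{64}\lambda+\frac C{N\lambda^2}\sum_t\mathbb E\big[(1+|\xi_t|)e^{\sigma\xi_t}\big]\le\frac{C(1+m/N)}{\lambda^2}=o(\ln(1/\varepsilon)). \tag{19}$$

**Step 3: success makes translation expensive.** Define
$$\mathcal W=\{n:\tau_n\ge0.1,\ \hat x_n\langle\hat\omega,g_n\rangle\le-1\},\qquad\mathcal E=\{\iota\in\mathcal W,\ |\mathcal W|\le21\varepsilon N\}.$$
Under $\mathbb P$ the index $\iota$ is independent of $\mathcal W$, so $\mathbb P(\mathcal E)\le21\varepsilon$.

Consider the event that (7) holds, $\Sigma'_{\iota\iota}\ge\lambda$, $\tau_\iota\ge0.1$ and $|g_\iota|\le3$. By Lemma 3 and (17), it has $\mathbb P$-probability at least $1/2$. Conditionally on all variables except $\zeta$, we also have $\hat x_\iota\langle\hat\omega,\zeta\rangle\le-4$ with probability $1/3$. Suppose that all of these occur.

The translation preserves $\hat x$. By (18) it also preserves $z(\hat x)$, and hence $\hat\omega$. It adds $\zeta$ to $g_\iota$, so it puts $\iota$ in $\mathcal W$. Before translation, (7) allows at most $20\varepsilon N$ indices with $\tau_n\ge0.1$ and $\hat x_n\langle\hat\omega,g_n\rangle\le-1/2$. Since $\|g'-g\|^2\le64/\lambda$, at most $256/\lambda\le\varepsilon N$ coordinates move by $1/2$ or more. The translated outcome therefore lies in $\mathcal E$.

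Thus $\mathbb P'(\mathcal E)\ge1/6$, and (9) gives
$$D(\mathbb P'\|\mathbb P)\ge\tfrac16\ln\frac1{21\varepsilon}-\ln2 .$$
This contradicts (19).

#### 2) The term $\nu/\varepsilon$

Assume $\nu>0$. Give the algorithm $h_0$, $\tau$ and the complex samples $z(x_t)+w_t$, from which it can simulate (1). The posterior of $h$ is then complex Gaussian with covariance
$$\Sigma=\Big(\mathrm{diag}(\tau_n^{-2})+\nu^{-1}\sum_tx_tx_t^\top\Big)^{-1}.$$
Let $\delta^2=C_2\varepsilon$ with $C_2$ large, and suppose that $m\le\nu/(4\delta^2)$. For $n$ in $G=\{n:0.1\le\tau_n\le10\}$, we have $\Sigma_{nn}\ge(100+m/\nu)^{-1}\ge2\delta^2$. So for each fixed unit $\omega$, the posterior variance of $\langle\omega,h_n\rangle/\delta$ is at least 1.

Consider the even function $\psi(y)=0.01\,(3/2-y^2)e^{-y^2/2}$, which has positive integral. For $y\sim\mathcal N(\mu,1)$,
$$\mathbb E\psi(y)=\frac{0.01}{\sqrt2}\Big(1-\frac{\mu^2}4\Big)e^{-\mu^2/4}\le\mathbb E\,y_- .$$
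The inequality is immediate for $|\mu|\ge2$, and otherwise $\mathbb E\,y_-\ge0.008$. By mixing over $\mu$, it extends to every Gaussian of variance at least 1. Hence
$$\sum_{n\in G}\big(\hat x_n\langle\omega,h_n\rangle\big)_--\sum_{n\in G}\delta\,\psi\big(\langle\omega,h_n\rangle/\delta\big) \tag{20}$$
has nonnegative posterior mean. It is a $C\sqrt N$-Lipschitz function of $h_G$, whose posterior covariance is at most $100I$. By Gaussian concentration, (20) is at least $-N^{2/3}$ except with probability $e^{-cN^{1/3}}$.

Under the prior, the second sum in (20) has mean $N\delta^2\int\psi(y)p(\delta y)\,dy$, where $p$ is the density of $\mathrm{Re}\,h_1$ restricted to the event $1\in G$. This density is bounded, continuous and positive at zero, so the mean is at least $cN\delta^2$. By Hoeffding's inequality, the sum is within $N^{2/3}$ of its mean except with probability $2e^{-cN^{1/3}}$.

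Take a union bound over $N$ equally spaced directions. Passing to an arbitrary direction changes the first sum in (20) by $O(1)$ on the event of Lemma 3. With probability $1-o(1)$, that sum therefore exceeds $cN\delta^2-3N^{2/3}>\varepsilon N$ for every $\omega$. By (7), the algorithm fails. ∎

### F. Proof of Theorem 2

*Upper bound.* Run NAP with $k_j=N$ and without pruning. The first bound in (11), together with (13), gives $\|e^{(j)}_{S_0}\|\le C\delta_j\sqrt N$, so the induction in Appendix C still closes. With probability $1-o(1)$ the reserved elements have total energy $o(\varepsilon N)$, so $\|h-\hat h\|\le C\delta_J\sqrt N$.

The matrix $\widehat M=\mathrm{Re}(\hat h\hat h^*)$ then has error at most $C\delta_JN$. Also $\|M_\star\|\ge\|h\|^2/2\ge N/4$ with probability $1-o(1)$. This solves (P2) for small $c_0$, at a cost of $O(NJ+\nu/\varepsilon)$.

*Lower bound.* Use $\mathbb P_0$ and $\mathcal C_m$ from Appendix D. Let $\Pi$ project onto the orthogonal complement of the two leading left singular vectors of $\widehat M$. Since $M_\star$ has rank at most two, $\|\Pi\widehat M\|\le\|\widehat M-M_\star\|$. If the algorithm succeeds and $\|h\|^2\le2N$, it follows that
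$$\|\Pi h\|^2=\mathrm{tr}(\Pi M_\star\Pi)\le8\sqrt\varepsilon\,N. \tag{21}$$
Let $\mathcal E$ be the event that (21) holds and at least half of the $\tau_n$ are at least $0.1$. Then $\mathbb P(\mathcal E)\ge1/2$.

Fix such a $\tau$ and any such $\Pi$, and put $T=\mathrm{diag}(\tau_n)$. By interlacing, $T\Pi T$ has at least $N/2-2$ eigenvalues of size at least $0.01$. The set of $g$ satisfying (21) thus has $\gamma$-measure at most
$$e^{8N}\det(I+\varepsilon^{-1/2}T\Pi T)^{-1}\le\varepsilon^{cN}.$$
Under $\mathbb P_0$, given the readings and squares, $g$ has law $\gamma$ conditioned on $\mathcal C_m$. By (16),
$$\mathbb P_0(\mathcal E)\le\mathbb E_0\min\{1,\varepsilon^{cN}/\gamma(\mathcal C_m)\}\le\varepsilon^{cN/2}C^m .$$
Now (9) and (15) give $m\ge cN\ln(1/\varepsilon)$. ∎

### G. Proof of Theorem 3

Reveal $h_0$, the $w_t$ and the $Y_t$. Let $\delta^2=C_3\varepsilon$ with $C_3$ large, and let $\Omega$ consist of $\lceil7/\delta\rceil$ equally spaced directions. For $\omega\in\Omega$, put
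$$B_\omega=\{n:\delta\le|\langle\omega,h_n\rangle|\le2\delta,\ |h_n|\le1\},\qquad d_n^\omega=\langle\omega,h_n\rangle\,\mathbb 1[n\in B_\omega].$$
Each index lies in $B_\omega$ with probability $\Theta(\delta)$. With probability $1-o(1)$, all these sets therefore have size at least $n_0=c\delta N$.

**Step 1: the readings must reveal $d^\omega$ for some $\omega$.** Let $\mathcal E_\omega$ be the event that $|B_\omega|\ge n_0$ and that $\hat x$ agrees with $\mathrm{sgn}\,d^\omega$ on at least three quarters of $B_\omega$. For the direction in $\Omega$ nearest to $\hat\omega$, each disagreement contributes at least $\delta/2$ to (7). For large $C_3$, success thus implies some $\mathcal E_\omega$, up to an event of probability $o(1)$.

Let $\mathbb P_\omega$ be the law under which the readings are generated from $h^\omega=h-\omega d^\omega$. Given $h^\omega$ and the moduli $|d_n^\omega|$, the signs of $d^\omega$ on $B_\omega$ are independent and uniform. Hoeffding's inequality gives $\mathbb P_\omega(\mathcal E_\omega)\le e^{-n_0/8}$.

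Under $\mathbb P$, given the channel, the probes and the $w_t$, the log-likelihood ratio $\ln(d\mathbb P/d\mathbb P_\omega)$ is $\mathcal N(\mathcal D_\omega,2\mathcal D_\omega)$, where
$$\mathcal D_\omega=\frac2{\sigma^2}\sum_t\ln^2\frac{|z_t|}{|z_t-\omega\,x_t^\top d^\omega|},\qquad z_t=z(x_t)+w_t .$$
Splitting according to whether this ratio exceeds $n_0/16$ gives
$$\mathbb P(\mathcal E_\omega,\ \mathcal D_\omega\le n_0/32)\le e^{-n_0/16}+e^{-n_0/128}.$$
After a union bound over $\Omega$, success with probability $2/3$ requires
$$\mathbb E\max_\omega\mathcal D_\omega\ge c\delta N. \tag{22}$$

**Step 2: one probe reveals little.** Fix $t$ and write $z=z_t$. Let $Z=\max_\omega|x_t^\top d^\omega|$, and let $X$ be the maximum over $\omega$ of the $t$th squared logarithm in $\mathcal D_\omega$. Since $x_t$ is independent of $h$, the density of $z$ is at most $C/N$, and that of each real projection of $z$ is at most $C/\sqrt N$. Bernstein's inequality gives $\mathbb P(Z>r)\le\delta^{10}$ for $r^2=C\delta^3N\ln(1/\delta)$.

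On the event $\mathcal G=\{Z\le r,\ |z|\ge2r\}$ we have $X\le4r^2/|z|^2$. The density bound yields
$$\mathbb E[X;\mathcal G]\le C\delta^3\ln^2(1/\delta),\qquad\mathbb P(\mathcal G^c)\le C\delta^3\ln(1/\delta).$$

Both moduli in the ratio defining $\mathcal D_\omega$ are at least $|\langle\mathrm i\omega,z\rangle|$. Thus
$$\sqrt X\le\ln\big(1+Z/\min\nolimits_\omega|\langle\mathrm i\omega,z\rangle|\big).$$
Together with $\mathbb EZ^2\le CN$ and the bound on projected densities, this gives $\mathbb P(\sqrt X>u)\le C\delta^{-1}e^{-u/2}$ for $u\ge1$. Splitting at $u=20\ln(1/\delta)$ gives $\mathbb E[X;\mathcal G^c]\le C\delta^3\ln^3(1/\delta)$.

Summing over $t$, we obtain $\mathbb E\max_\omega\mathcal D_\omega\le Cm\delta^3\ln^3(1/\delta)$. Comparison with (22) proves the theorem. ∎

## References

[1] S. Dinh-Van, N. P. Tran, and M. D. Higgins, "Near-optimal reconfigurable intelligent surface configuration: Blind beamforming with sensing," arXiv:2511.05132, 2025.

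[2] V. Arun and H. Balakrishnan, "RFocus: Beamforming using thousands of passive antennas," in *Proc. USENIX NSDI*, 2020.

[3] S. Ren et al., "Configuring intelligent reflecting surface with performance guarantees: Blind beamforming," *IEEE Trans. Wireless Commun.*, 2023.

[4] W. Lai et al., "Adaptive blind beamforming for intelligent surface," *IEEE Trans. Mobile Comput.*, 2025.

[5] W. Lai, M. Li, and K. Shen, "Blind beamforming for intelligent reflecting surfaces: A gradient bandit approach," arXiv:2610.06565, 2026.

[6] S. Dinh-Van and M. D. Higgins, "RIS configuration with low-overhead measurements via physics-guided neural networks," arXiv:2610.27972, 2026.

[7] Y. Noam and A. J. Goldsmith, "The one-bit null space learning algorithm and its convergence," *IEEE Trans. Signal Process.*, 2013.

[8] B. Ma, P. Wang, B. Wang, and J. Fang, "Zeroth-order blind interference suppression for multi-RIS-aided wireless systems," arXiv:2607.25632, 2026.

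[9] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inf. Theory*, 2017.

[10] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, 2006.

[11] S. Gupta, R. Gribonval, L. Daudet, and I. Dokmanić, "Fast optical system identification by numerical interferometry," arXiv:1911.01006, 2019.

[12] T. W. Anderson and H. Rubin, "Statistical inference in factor analysis," in *Proc. Third Berkeley Symp. Math. Statist. Probab.*, 1956.

[13] R. G. Gallager, "Finding parity in a simple broadcast network," *IEEE Trans. Inf. Theory*, 1988.

[14] N. Goyal, G. Kindler, and M. Saks, "Lower bounds for the noisy broadcast problem," *SIAM J. Comput.*, 2008.

[15] C.-E. Pfister, "On the symmetry of the Gibbs states in two dimensional lattice systems," *Commun. Math. Phys.*, 1981.

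[16] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.
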